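\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A Converse Noether Theorem of Sharp Order\\
       for Discrete-Time Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We extend the discrete-time Noether theorem of optimal control to
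symmetries that depend on $m$ past and $m$ future steps of the
trajectory, but not on the costate, and we prove a converse.
Consider a smooth problem with open control set and a regular family
of extremals, normal or abnormal. All integrals of motion of the
family come from such symmetries, defined near the family, if and
only if each of its arcs of $m$ steps has a unique multiplier up to
scale. Under a maximal rank condition we find the least $m$ for each
single integral. With $n$ states and $r$ controls,
$m=\lceil(3n-1)/r\rceil$ suffices after almost every perturbation of
the data by terms affine in the control, and no smaller number has
this property. As a corollary we obtain the minimal stencil of the
symmetry behind a given integral, for higher-order discrete
variational problems with a twist condition.
\end{abstract}

\vspace*{0.5cm}

\noindent \textbf{Keywords:} discrete-time optimal control,
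converse of Noether's theorem, quasi-invariance, generalized
symmetries, abnormal extremals, corank, discrete calculus of
variations.

\vspace*{0.3cm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Noether's theorem \cite{Noether} has two halves. Symmetries of a
variational problem give integrals of motion, and, for nondegenerate
problems, every integral comes from a symmetry once the
transformations are allowed to depend on derivatives
\cite[Ch.~5]{Olver}. The first half has long been known in the
discrete calculus of variations \cite{Logan,MarsdenWest}. Torres
\cite{Torres} proved it for discrete-time optimal control. If the
problem is quasi-invariant under a transformation $X(k,x(k),u(k),s)$,
up to a difference gauge term $\Phi(k,x(k),u(k),s)$, then the pairing
of the multipliers with $\partial_s(\Phi,X)|_{s=0}$ is constant along
all Pontryagin extremals. Malinowska and Sidi Ammi \cite{MSA} gave a
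version on time scales, again with transformations that depend on the
current time, state and control.

The second half is known in neighbouring settings. The closest result
is that of Grant and Hydon \cite{GrantHydon}, who proved it for
unconstrained difference Euler--Lagrange equations in Kovalevskaya
form. Dorodnitsyn and Kozlov \cite{DK} characterize first integrals
of continuous and discrete Hamiltonian equations by invariance on
solutions, with transformations that act also on the momenta.
Lyakhovich, Sayapin and Zubareva \cite{LSZ} give a Noether theorem
and a converse for actions subject to differential constraints. One
can turn a discrete control problem into an unconstrained one by
adjoining the costate to the unknowns. The transformations obtained
in that way depend on the costate and need not preserve the control
system, so they are not symmetries of the control problem. We know of
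no converse to the theorem of \cite{Torres}.

In fact the literal converse is false. For regular families of
extremals, the transformations of \cite{Torres} yield only integrals
that are linear in the multipliers at a fixed state, although they
may depend on the control (Remark~\ref{rem:old}). We therefore let
the transformation at time $k$ depend on the trajectory between the
times $k-m$ and $k+m$, and call $m$ its order. The direct theorem
extends at once (Theorem~\ref{th:direct}). Our contribution is to
determine which integrals are reached at which order, for smooth
problems with open control set.

For a regular family of extremals whose arcs satisfy a maximal rank
condition, an integral comes from a symmetry of order $m$ exactly
when it is linear on the multipliers of each arc of $m$ steps
(Theorem~\ref{th:main}). For any regular family, all integrals come
from symmetries of order $m$ exactly when these arcs have corank one
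(Corollary~\ref{cor:all}). Abnormal extremals are allowed. The
symmetries are defined near the family, and on all trajectories when
the family contains all extremal arcs. After almost every
perturbation of the data by terms affine in the control, the order
$\lceil(3n-1)/r\rceil$ suffices for all regular families. On finite
horizons one order less fails on an open set of problems
(Theorems~\ref{th:generic} and~\ref{th:sharp}). The last section
specializes the results to the calculus of variations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discrete-Time Optimal Control}

The time set $\TT$ is either $\{M,\ldots,M+N\}$ or $\Z$. In the
second case we put $N=\infty$. Intervals $[i,j]$ are intervals of
integers. Problem $(P)$ is
\begin{equation*}
\sum_k L_k(x_k,u_k)\longrightarrow\mathrm{extr},\qquad
x_{k+1}=\varphi_k(x_k,u_k),\qquad
x_k\in\R^n,\quad u_k\in\Omega\subseteq\R^r,
\end{equation*}
with $n,r\ge1$. Only the equations of the extremals will matter, so
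we impose no boundary conditions, and the sum is formal when
$\TT=\Z$. \emph{Except in Theorem~\ref{th:direct}, the functions
$L_k,\varphi_k$ are smooth (of class $C^\infty$) and $\Omega$ is
open.} No convexity is assumed.

An \emph{arc} on $[i,j]\subseteq\TT$ is a solution
$(x_i,u_i,\ldots,u_{j-1},x_j)$ of the control system. It is called an
$\ell$-arc if $j-i=\ell$. The arcs on $[i,j]$ form the manifold
$\R^n\times\Omega^{\ell}$. A \emph{trajectory} is a solution on all
of $\TT$.

We write $F_k$ for the column $(L_k,\varphi_k)$, and collect the cost
multiplier and the costate in a row vector
$p=(\psi^0,\psi)\in\R^{n+1}$. The Hamiltonian is $H_k=pF_k(x,u)$. Put
\begin{equation*}
A_k=\begin{pmatrix}1&\partial_xL_k\\0&\partial_x\varphi_k\end{pmatrix},
\qquad
B_k=\begin{pmatrix}\partial_uL_k\\ \partial_u\varphi_k\end{pmatrix},
\qquad
T_{j,i}=A_{j-1}\cdots A_i,\quad T_{i,i}=I .
\end{equation*}
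Along an arc, $A_k$ and $B_k$ are evaluated at $(x_k,u_k)$.

\begin{definition}
An \emph{extremal} is a trajectory together with a nonzero sequence
$(p_k)$ such that
\begin{equation}
\label{eq:ext}
p_k=p_{k+1}A_k,\qquad p_{k+1}B_k=0 .
\end{equation}
If $\Omega$ is not open, the second equation is to be read as
$p_{k+1}B_kU'(0)=0$ for every curve
$U:(-\varepsilon,\varepsilon)\to\Omega$ with $U(0)=u_k$ that is
differentiable at $0$. The extremal is \emph{normal} if the constant
$\psi^0$ is nonzero, and \emph{abnormal} otherwise.
\end{definition}

\begin{remark}
The first equation in \eqref{eq:ext} is the adjoint system, and the
second follows from the maximality condition. Thus the Pontryagin
extremals of \cite{Torres} are extremals. For $\psi^0\le0$ the two
notions agree if $\Omega$ is open, $\varphi_k$ is affine in $u$ and
$L_k$ is convex in $u$. Noether integrals are conserved along all
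solutions of \eqref{eq:ext}, so this is the class to which a converse
has to refer.
\end{remark}

For an $\ell$-arc $\alpha$ on $[i,j]$, define an
$(n+1)\times\ell r$ matrix and its left kernel by
\begin{equation*}
R(\alpha)=\bigl[\,T_{j,i+1}B_i\mid T_{j,i+2}B_{i+1}\mid\cdots\mid
B_{j-1}\,\bigr],\qquad
\Lambda(\alpha)=\{p:\ pR(\alpha)=0\}.
\end{equation*}
We have $p\in\Lambda(\alpha)$ exactly when $p_k=pT_{j,k}$ solves
\eqref{eq:ext} along $\alpha$.

\begin{definition}
The elements of $\Lambda(\alpha)$ are the \emph{multipliers} of
$\alpha$, and $\dim\Lambda(\alpha)$ is its \emph{corank}. If the
corank of an $\ell$-arc is positive, it is at least
$\max\{1,n+1-\ell r\}$. In case of equality the arc has
\emph{minimal corank}. Then either the corank is one or $R(\alpha)$
is injective.
\end{definition}

The next notion lets us treat local and global statements together.
Let
\begin{gather*}
\cS_k=\{(x,u,p)\in\R^n\times\Omega\times(\R^{n+1}\setminus\{0\}):\
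pB_k(x,u)=0\},\\
\pi_k^-(x,u,p)=(x,pA_k(x,u)),\qquad
\pi_k^+(x,u,p)=(\varphi_k(x,u),p).
\end{gather*}

\begin{definition}
\label{def:family}
A \emph{family} $\cF$ consists of open sets
$\cP_k\subseteq\R^n\times(\R^{n+1}\setminus\{0\})$ and relatively
open sets $\cZ_k\subseteq\cS_k$, invariant under $p\mapsto cp$ for
all $c\ne0$, such that
\begin{description}
\item[(i)] $\pi_k^-(\cZ_k)\subseteq\cP_k$ and
$\pi_k^+(\cZ_k)\subseteq\cP_{k+1}$;
\item[(ii)] the map $(x,u,p)\mapsto pB_k(x,u)$ is a submersion at the
points of $\cZ_k$.
\end{description}
By (ii), $\cZ_k$ is a manifold of dimension $2n+1$. The family is
\emph{regular} if $\pi_k^-:\cZ_k\to\cP_k$ and
$\pi_k^+:\cZ_k\to\cP_{k+1}$ are diffeomorphisms for all $k$.
\end{definition}

The \emph{extremals of $\cF$} are those with
$(x_k,u_k,p_{k+1})\in\cZ_k$ for all $k$. For an arc $\alpha$ on
$[i,j]$, let $\Lambda_\cF(\alpha)$ be the set of multipliers for
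which this holds at all steps of $\alpha$. If $i=j$ we require
$(x_j,p)\in\cP_j$ instead. We call $\alpha$ an \emph{$\cF$-arc} if
$\Lambda_\cF(\alpha)\neq\emptyset$. The pairs $(\alpha,p)$ with
$p\in\Lambda_\cF(\alpha)$ form a relatively open subset of
$\{(\alpha,p):pR(\alpha)=0\}$. In a regular family exactly one
extremal passes through each point of $\cP_k$.

\begin{remark}
\label{rem:families}
Three kinds of families will be used.

The \emph{normal family} consists of all points with $\psi^0\ne0$. It
is defined whenever (ii) holds at these points, for instance if
$\partial_u\varphi_k$ is injective or $\partial_u^2H_k$ is invertible.

The \emph{full family} consists of all points with $p\neq0$. It is
defined whenever (ii) holds on $\cS_k$ and each $\varphi_k$ is a
submersion. Indeed, at a point where $\varphi_k$ is a submersion,
\begin{equation}
\label{eq:subm}
pA_k=0\ \text{ and }\ pB_k=0\quad\Longrightarrow\quad p=0 .
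\end{equation}

Finally, say that an extremal with all $p_k\neq0$ satisfies the
\emph{twist condition} if both maps
$(x,u,p)\mapsto(\pi_k^\pm(x,u,p),pB_k(x,u))$ have invertible
differential at $(x_k,u_k,p_{k+1})$, for each $k$. Then (ii) holds
near these points, and $\pi^\pm_k|_{\cS_k}$ are local diffeomorphisms
that commute with scaling. If $N<\infty$, the nearby extremals that
start in a small conic neighbourhood of $(x_M,p_M)$ form a regular
family.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Integrals of Motion and Their Symmetries}

We first widen the notion of quasi-invariance of \cite{Torres}. It is
enough to treat one parameter at a time.

\begin{definition}
\label{def:sym}
Let $\cD$ be a set of trajectories. A \emph{symmetry on $\cD$}
assigns to each $\gamma=(x_k,u_k)\in\cD$ curves
$X_k(\gamma,s)\in\R^n$, $U_k(\gamma,s)\in\Omega$ and
$\Phi_k(\gamma,s)\in\R$. They are defined near $s=0$, are
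differentiable at $s=0$ with values $x_k$, $u_k$ and $0$ there, and
satisfy
\begin{equation}
\label{eq:inv}
\begin{split}
L_k(X_k,U_k)&=L_k(x_k,u_k)+\Phi_{k+1}-\Phi_k+o(s),\\
\varphi_k(X_k,U_k)&=X_{k+1}+o(s).
\end{split}
\end{equation}
The \emph{generator} is the column
$\zeta_k(\gamma)=\partial_s(\Phi_k,X_k)|_{s=0}$, and we put
$\eta_k(\gamma)=\partial_sU_k|_{s=0}$. The symmetry has \emph{memory}
$a$ and \emph{anticipation} $b$ if $\zeta_k(\gamma)$ depends only on
the restriction of $\gamma$ to $[k-a,k+b]\cap\TT$, for every $k$. It
is \emph{global} if $\cD$ is the set of all trajectories.
\end{definition}

Differentiation of \eqref{eq:inv} gives
\begin{equation}
\label{eq:lin}
\zeta_{k+1}=A_k\zeta_k+B_k\eta_k\qquad
\text{along every }\gamma\in\cD .
\end{equation}
Conversely, if $\Omega$ is open, a solution of \eqref{eq:lin} defines
a symmetry by $(\Phi_k,X_k)=(0,x_k)+s\zeta_k$ and $U_k=u_k+s\eta_k$.

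\begin{theorem}[Direct Noether Theorem]
\label{th:direct}
Let $L_k,\varphi_k$ be of class $C^1$, let $\Omega$ be arbitrary, and
consider a symmetry on $\cD$. If $\gamma\in\cD$ and $(p_k)$ solves
\eqref{eq:ext} along $\gamma$ on some interval, then
$p_k\zeta_k(\gamma)$ is constant on that interval.
\end{theorem}

\begin{proof}
By \eqref{eq:lin} and \eqref{eq:ext},
$p_{k+1}\zeta_{k+1}=p_{k+1}A_k\zeta_k+p_{k+1}B_k\eta_k=p_k\zeta_k$.
\end{proof}

The theorem of \cite{Torres} is the case of a global symmetry with
memory $0$ and anticipation $1$, and the computation is the one made
there. We turn to the converse.

\begin{definition}
An \emph{integral} of a family $\cF$ is a sequence of smooth
functions $C_k:\cP_k\to\R$ such that $C_k(x,cp)=cC_k(x,p)$ for
$c\ne0$, and
\begin{equation*}
C_{k+1}\circ\pi_k^+=C_k\circ\pi_k^-\quad\text{on }\cZ_k .
\end{equation*}
A symmetry \emph{generates} $C$ if $C_k(x_k,p_k)=p_k\zeta_k(\gamma)$
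along all extremals of $\cF$.
\end{definition}

\begin{remark}
As in \cite{Torres}, integrals and symmetries may depend explicitly
on $k$. For normal extremals homogeneity is no restriction: one
prescribes $C_k$ on $\psi^0=-1$ and extends it. In a regular family,
a function of finitely many $x_j,u_j,p_j$ is a function of
$(x_k,p_k)$ along the extremals. So nothing is lost by writing
integrals in this form.
\end{remark}

\begin{definition}
\label{def:order}
Let $0\le m<N$. For each interval $[t-m,t+1]\subseteq\TT$, let
$\cN_t$ be an open set of arcs on it that contains the $\cF$-arcs.
The set of trajectories whose restrictions lie in all the $\cN_t$ is
called an \emph{$m$-neighbourhood} of $\cF$. A \emph{symmetry of
order $m$ near $\cF$} is a symmetry on an $m$-neighbourhood of $\cF$
with memory $m$ and anticipation $m$. It is \emph{smooth} if
$\zeta_k$ and $\eta_k$ are given by smooth functions on open sets of
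arcs on $[k-m,k+m]\cap\TT$ and $[k-m,k+m+1]\cap\TT$, respectively.
\end{definition}

Thus invariance is required on open sets of arcs, whether they are
extremal or not. The set of all trajectories is an $m$-neighbourhood
of every family.

\begin{theorem}[Converse Noether Theorem]
\label{th:main}
Let $C$ be an integral of a family $\cF$, and let $0\le m<N$.
Consider the condition
\begin{description}
\item[$(\mathrm L_m)$] for every $\cF$-arc $\alpha$ on an interval
$[t-m,t]$, the function $C_t(x_t,\cdot)$ coincides on
$\Lambda_\cF(\alpha)$ with a linear function.
\end{description}
Then the following statements hold.
\begin{description}
\item[(i)] Let $\cF$ be regular. If $C$ is generated by a symmetry of
order $m$ near $\cF$, smooth or not, then $(\mathrm L_m)$ holds. When
$\TT=\Z$, it is enough that the symmetry be defined on an
$m$-neighbourhood and have finite memory and anticipation, one of
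which is at most $m$.
\item[(ii)] Let all $\cF$-arcs with $m$ or $m+1$ steps have minimal
corank. If $(\mathrm L_m)$ holds, then $C$ is generated by a smooth
symmetry of order $m$ near $\cF$.
\item[(iii)] If, in (ii), every arc with $m$ or $m+1$ steps and
positive corank is an $\cF$-arc, then the symmetry can be chosen
global.
\end{description}
\end{theorem}

\begin{remark}
\label{rem:old}
Take $m=0$ in (i), with $\TT=\Z$. For a regular family, a global
symmetry without memory generates an integral that is linear in $p$
for fixed $k$ and $x$, whatever its finite anticipation. This applies
to all transformations of the form used in \cite{Torres}. More
generally, under the hypotheses of (i) and (ii), a shortage of memory
cannot be made up by more anticipation, nor the other way round.
\end{remark}

\begin{remark}
Parts (ii) and (iii) need neither regularity of $\cF$ nor
invertibility of $\partial_x\varphi_k$. If $\TT=\Z$ and the problem,
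the family and the integral do not depend on $k$, then all choices in
the proof can be made independently of $k$. The symmetry then
commutes with the time shift.
\end{remark}

We shall use Hadamard's lemma: a smooth function that vanishes on the
zero set of a submersion is locally a combination of the components
of the submersion, with smooth coefficients. Division of this kind,
followed by summation by parts, is the classical way from a
conservation law to its characteristic \cite{Olver,GrantHydon}. The
additional task here is to remove the costate from the coefficients
without enlarging the interval on which they depend.

\begin{proof}[Proof of (i)]
Let $\alpha$ be an $\cF$-arc on $[t-m,t]$. For
$p\in\Lambda_\cF(\alpha)$, let $(\gamma^p,(p_k))$ be the extremal of
$\cF$ through $(x_t,p)$. Since the maps $\pi_k^+$ are injective,
$\gamma^p$ coincides with $\alpha$ on $[t-m,t]$. Fix
$q\in\Lambda_\cF(\alpha)$ and let $p$ vary.

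Suppose the symmetry has memory $m$ and anticipation $b$, where $b=m$
or $\TT=\Z$. Let $\gamma$ follow $\gamma^p$ up to time $t$, and
$\gamma^q$ from time $t-m$ on. Each $(m+1)$-arc of $\gamma$ is an arc
of $\gamma^p$ or of $\gamma^q$, so $\gamma$ lies in the domain of the
symmetry. Moreover
\begin{equation*}
\zeta_t(\gamma)=\zeta_t(\gamma^q),\qquad
\zeta_{t-b}(\gamma)=\zeta_{t-b}(\gamma^p).
\end{equation*}
The sequence $(p_k)$ solves \eqref{eq:ext} along $\gamma$ on
$[t-b,t]$. Theorem~\ref{th:direct} gives
\begin{equation*}
C_t(x_t,p)=p_{t-b}\,\zeta_{t-b}(\gamma^p)
=p_{t-b}\,\zeta_{t-b}(\gamma)=p\,\zeta_t(\gamma)
=p\,\zeta_t(\gamma^q),
\end{equation*}
which is linear in $p$.

Suppose now that $\TT=\Z$, the anticipation is $m$ and the memory is
$a$. Let $\gamma$ follow $\gamma^q$ up to time $t$, and $\gamma^p$
from time $t-m$ on. Then $\zeta_{t-m}(\gamma)=\zeta_{t-m}(\gamma^q)$
and $\zeta_{t-m+a}(\gamma)=\zeta_{t-m+a}(\gamma^p)$. The same
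argument on $[t-m,t-m+a]$ gives
$C_t(x_t,p)=p\,T_{t,t-m}(\alpha)\,\zeta_{t-m}(\gamma^q)$, which is
again linear in $p$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
We begin with some linear algebra. Let $\bar\alpha$ be an arc of
corank $c$. Select $n+1-c$ independent columns of $R(\bar\alpha)$,
and complete them to a basis by the columns of a constant
$(n+1)\times c$ matrix $V$. For $\alpha$ near $\bar\alpha$, the same
columns of $R(\alpha)$ and those of $V$ still form a basis. Inverting
its matrix, we get smooth matrices $P(\alpha)$ and $K(\alpha)$ with
\begin{equation}
\label{eq:split}
I=VP(\alpha)+R(\alpha)K(\alpha),
\end{equation}
where the $c$ rows of $P(\alpha)$ are independent and annihilate the
selected columns. The rows of $P(\bar\alpha)$ are a basis of
$\Lambda(\bar\alpha)$. If $R(\bar\alpha)$ is injective, then all
columns are selected, and $P(\alpha)R(\alpha)=0$ for all $\alpha$
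near $\bar\alpha$.

\medskip
\emph{Step 1: a linear representative on $m$-arcs.}
For arcs $\alpha$ on $[t-m,t]$ write $T=T_{t,t-m}(\alpha)$ and
\begin{equation*}
E_t(\alpha,p)=C_{t-m}(x_{t-m},pT).
\end{equation*}
If $p\in\Lambda_\cF(\alpha)$, then $E_t$ is defined near $(\alpha,p)$
and $E_t(\alpha,p)=C_t(x_t,p)$. We claim that there are an open set
$\cO_t$ containing the $\cF$-arcs and a smooth map
$\mu_t:\cO_t\to\R^{n+1}$ with the following property. Put
$\lambda_t=T\mu_t$. Then near every $(\alpha',p')$ with
$p'\in\Lambda_\cF(\alpha')$ there is a smooth column $h$ such that
\begin{equation}
\label{eq:step1}
E_t(\alpha,p)-p\lambda_t(\alpha)=pR(\alpha)\,h(\alpha,p).
\end{equation}

This property is preserved by partitions of unity in $\alpha$. So it
suffices to construct $\mu_t$ near one $\cF$-arc $\bar\alpha$. Take
$\bar p\in\Lambda_\cF(\bar\alpha)$ and put
$Q(\alpha)=\bar pVP(\alpha)$. By \eqref{eq:split},
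$Q(\bar\alpha)=\bar p$. Near $\bar\alpha$ define the column
\begin{equation*}
\mu_t(\alpha)=(\partial_pC_{t-m})\bigl(x_{t-m},Q(\alpha)T\bigr),
\end{equation*}
so that $\lambda_t(\alpha)=\partial_pE_t(\alpha,Q(\alpha))$. Let
$f(\alpha,p)$ be the left-hand side of \eqref{eq:step1}, and consider
a pair $(\alpha',p')$ as above with $\alpha'$ near $\bar\alpha$.

Suppose $\bar\alpha$ has corank one. By homogeneity and Euler's
identity, $f(\alpha,\cdot)$ vanishes on the nonzero multiples of
$Q(\alpha)$. For $(\alpha,p)$ near $(\alpha',p')$, the vector
$p-pRK=(pV)P(\alpha)$ is close to $p'\neq0$ and is such a multiple.
Hence
\begin{equation*}
f(\alpha,p)=f(\alpha,p)-f(\alpha,p-pRK)
=pRK\int_0^1\partial_pf(\alpha,p-\tau\,pRK)\,d\tau ,
\end{equation*}
which is \eqref{eq:step1}.

Suppose $R(\bar\alpha)$ is injective. For $\alpha$ near $\bar\alpha$
we have $Q(\alpha)\in\Lambda(\alpha)$, hence
$Q(\alpha)\in\Lambda_\cF(\alpha)$ by relative openness. By
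$(\mathrm L_m)$, the function $E_t(\alpha,\cdot)$ is linear on the
open subset $\Lambda_\cF(\alpha)$ of $\Lambda(\alpha)$. It therefore
equals there its differential at $Q(\alpha)$, that is,
$f(\alpha,\cdot)=0$ on $\Lambda_\cF(\alpha)$. So, near
$(\alpha',p')$, the function $f$ vanishes on the zero set of
$(\alpha,p)\mapsto pR(\alpha)$. This map is a submersion because
$R(\alpha)$ is injective. Hadamard's lemma gives \eqref{eq:step1}.

Under the hypothesis of (iii), we add to the cover the open set of
arcs of corank zero, with $\mu_t=0$ on it. Then $\cO_t$ is the set of
all arcs on $[t-m,t]$.

\medskip
\emph{Step 2: comparison of consecutive representatives.}
Let $\beta$ be an arc on $[t-m,t+1]$, and let $\beta^-$ and $\beta^+$
be its restrictions to $[t-m,t]$ and $[t-m+1,t+1]$. On the open set
where $\beta^-\in\cO_t$ and $\beta^+\in\cO_{t+1}$, put
\begin{equation*}
\sigma(\beta)=\lambda_{t+1}(\beta^+)-A_t\lambda_t(\beta^-).
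\end{equation*}
We claim that $\sigma(\beta)=R(\beta)v(\beta)$, with $v$ smooth, on
an open set $\cN_t$ containing the $\cF$-arcs. Again it suffices to
work near one $\cF$-arc $\bar\beta$.

Let $\bar p\in\Lambda_\cF(\bar\beta)$. Then
$\bar p\in\Lambda_\cF(\bar\beta^+)$ and
$\bar pA_t\in\Lambda_\cF(\bar\beta^-)$. Write $i=t-m$ and
$\tilde p=pT_{t+1,i+1}$. Near $(\bar\beta,\bar p)$,
\begin{align*}
p\,\sigma(\beta)
={}&\bigl[p\lambda_{t+1}(\beta^+)-E_{t+1}(\beta^+,p)\bigr]
+\bigl[C_{i+1}(x_{i+1},\tilde p)-C_i(x_i,\tilde pA_i)\bigr]\\
&+\bigl[E_t(\beta^-,pA_t)-pA_t\lambda_t(\beta^-)\bigr].
\end{align*}
By \eqref{eq:step1}, the first and third brackets are smooth
combinations of the components of $pR(\beta^+)$ and
$pA_tR(\beta^-)$. The second is a function of $(x_i,u_i,\tilde p)$
that vanishes on $\cZ_i$. By Definition~\ref{def:family}(ii) and
Hadamard's lemma, it is a smooth combination of the components of
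$\tilde pB_i$. All these are components of $pR(\beta)$. Thus, near
$(\bar\beta,\bar p)$,
\begin{equation}
\label{eq:step2}
p\,\sigma(\beta)=pR(\beta)\,h(\beta,p)
\end{equation}
with a new smooth column $h$. In particular $\sigma(\beta)$ is
annihilated by $\Lambda_\cF(\beta)$, and hence by its span
$\Lambda(\beta)$, for every $\cF$-arc $\beta$.

Now use \eqref{eq:split} near $\bar\beta$. If the corank is one, take
$\bar p=P(\bar\beta)$ and put $h_0(\beta)=h(\beta,P(\beta))$. Then
\eqref{eq:step2} says that $P(\sigma-Rh_0)=0$, and \eqref{eq:split}
gives
\begin{equation*}
\sigma=R\bigl(h_0+K(\sigma-Rh_0)\bigr).
\end{equation*}
If $R(\bar\beta)$ is injective, then every nearby $\beta$ is an
$\cF$-arc, with multiplier $\bar pVP(\beta)$, and the rows of
$P(\beta)$ lie in $\Lambda(\beta)$. Hence $P\sigma=0$ and
$\sigma=RK\sigma$. This proves the claim. Near an arc of corank zero,
\eqref{eq:split} also gives $\sigma=RK\sigma$. So under the
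hypothesis of (iii), $\cN_t$ can be taken to be the set of all arcs.

Split $v$ into blocks $v_{t,j}\in\R^r$. On $\cN_t$ we have obtained
\begin{equation}
\label{eq:defect}
\lambda_{t+1}-A_t\lambda_t=\sum_{j=t-m}^{t}T_{t+1,j+1}B_j\,v_{t,j},
\end{equation}
where each $v_{t,j}$ is a smooth function of the arc on $[t-m,t+1]$
and does not involve $p$.

\medskip
\emph{Step 3: the symmetry.}
Let $\cD$ be the $m$-neighbourhood defined by the sets $\cN_t$, and
evaluate everything along $\gamma\in\cD$. If $N<\infty$, put
$\lambda_k=T_{k,M}\mu_{M+m}$ for $M\le k<M+m$, and omit all terms
$v_{t,j}$ with $[t-m,t+1]\not\subseteq\TT$. Then \eqref{eq:defect}
holds at every step $t$, and $\lambda_k$ depends only on the arc on
$[k-m,k+m]\cap\TT$. Define
\begin{equation}
\label{eq:formula}
\zeta_k=\lambda_k+\sum_{j=k-m}^{k-1}\ \sum_{t=k}^{j+m}
T_{k,j+1}B_j\,v_{t,j},\qquad
\eta_k=\sum_{t=k}^{k+m}v_{t,k}.
\end{equation}
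In $\zeta_{k+1}-A_k\zeta_k$ the terms with $j<k<t$ cancel. What
remains is
\begin{equation*}
\lambda_{k+1}-A_k\lambda_k+B_k\sum_{t=k+1}^{k+m}v_{t,k}
-\sum_{j=k-m}^{k-1}T_{k+1,j+1}B_j\,v_{k,j},
\end{equation*}
and by \eqref{eq:defect} this equals $B_k\eta_k$. So \eqref{eq:lin}
holds on $\cD$.

The double sum in \eqref{eq:formula} has $k\le t\le k+m-1$, so that
$[t-m,t+1]\subseteq[k-m,k+m]$. Likewise $\eta_k$ depends only on the
arc on $[k-m,k+m+1]$. Hence the symmetry is smooth and of order $m$.

Along an extremal of $\cF$ we have $p_kT_{k,j+1}B_j=p_{j+1}B_j=0$. By
\eqref{eq:step1}, $p_k\zeta_k=p_k\lambda_k=C_k(x_k,p_k)$ whenever
$k-m\in\TT$. Both $p_k\zeta_k$ and $C_k(x_k,p_k)$ are constant, so
they agree for all $k$.
\end{proof}

For the question whether \emph{all} integrals are reached, no rank
hypothesis is needed.

\begin{corollary}
\label{cor:all}
Let $\cF$ be a regular family and $0\le m<N$. The following are
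equivalent:
\begin{description}
\item[(a)] every $\cF$-arc with $m$ steps has corank one;
\item[(b)] every integral of $\cF$ is generated by a smooth symmetry
of order $m$ near $\cF$;
\item[(c)] every integral of $\cF$ is generated by some symmetry of
order $m$ near $\cF$.
\end{description}
The implication from (a) to (b) holds for all families, and gives
global symmetries under the hypothesis of Theorem~\ref{th:main}(iii).
\end{corollary}

\begin{remark}
An arc with a normal multiplier has corank one exactly when it has no
nonzero multiplier with $\psi^0=0$. For normal extremals, (a)
therefore says that the control system linearized along them is
controllable in $m$ steps.
\end{remark}

\begin{proof}
Assume (a). The $\cF$-arcs $\beta$ with $m+1$ steps also have corank
one, since $\Lambda(\beta)\subseteq\Lambda(\beta^+)$. Condition
$(\mathrm L_m)$ holds by homogeneity. So Theorem~\ref{th:main} gives
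(b), and (b) implies (c).

Assume that an $\cF$-arc $\alpha$ on $[t-m,t]$ has corank at least
two. Choose a column $v$ not annihilated by $\Lambda(\alpha)$, and
put $C_t(x,p)=(pv)^3/|p|^2$. The diffeomorphisms
$\pi_k^+\circ(\pi_k^-)^{-1}$ extend $C_t$ to an integral. If $C_t$
were linear on the open set $\Lambda_\cF(\alpha)$, then $|p|^2$ would
divide $(pv)^3$ as polynomials on $\Lambda(\alpha)$. This is
impossible, since a positive definite form in two or more variables
is irreducible over $\R$. By Theorem~\ref{th:main}(i), (c) fails.
\end{proof}

The integral determines the symmetry along the extremals.

\begin{proposition}
Let $\TT=\Z$ and let $\cF$ be regular. Every smooth symmetry of order
$m$ near $\cF$ generates an integral $C$, and
$\zeta_k=\partial_pC_k(x_k,p_k)$ along the extremals of $\cF$. Hence,
under condition (a), the integrals of $\cF$ are in linear bijection
with the generators of such symmetries, taken modulo those that
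vanish along all extremals of $\cF$.
\end{proposition}

\begin{proof}
Put $C_k(x,p)=p\,\zeta_k(\gamma)$, where $\gamma$ is the trajectory
of the extremal through $(x,p)\in\cP_k$. This is smooth and
homogeneous, and it is an integral by Theorem~\ref{th:direct}.

Given a row $q$, let $\gamma^\varepsilon$ follow the extremal through
$(x,p+\varepsilon q)$ up to time $k$, and $\gamma$ afterwards. All
but finitely many of its $(m+1)$-arcs are $\cF$-arcs, and the others
tend to arcs of $\gamma$ as $\varepsilon\to0$. So
$\gamma^\varepsilon$ lies in the domain for small $\varepsilon$.
Theorem~\ref{th:direct}, on $[k-m,k]$ and on $[k,k+m]$, gives
\begin{equation*}
(p+\varepsilon q)\,\zeta_k(\gamma^\varepsilon)=C_k(x,p+\varepsilon q),
\qquad p\,\zeta_k(\gamma^\varepsilon)=C_k(x,p).
\end{equation*}
Subtract, divide by $\varepsilon$ and let $\varepsilon\to0$, to get
$q\zeta_k(\gamma)=q\,\partial_pC_k(x,p)$. The last assertion now
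follows from Corollary~\ref{cor:all}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Generic Problems}

Condition (a) may fail for every $m$ (Example~\ref{ex:abn}). We show
that generically it holds with
\begin{equation*}
m_*=\left\lceil\frac{3n-1}{r}\right\rceil .
\end{equation*}
In continuous time, generic corank one results were proved by
transversality by Chitour, Jean and Tr\'elat \cite{CJT}. In discrete
time the number of steps enters, and we determine it.

Let $\theta=(D_k,e_k)_k$, where $D_k$ is an $(n+1)\times r$ matrix
and $e_k\in\R^{n+1}$. Denote by $(P^\theta)$ the problem with data
\begin{equation*}
F_k^\theta(x,u)=F_k(x,u)+D_ku+e_k .
\end{equation*}
``Almost every'' refers to the product of standard Gaussian measures
on the entries of $\theta$. For $N<\infty$ one may use Lebesgue
measure instead.

\begin{theorem}[Generic Converse]
\label{th:generic}
Let $(P)$ be any smooth problem with $\Omega$ open and $N>m_*$. For
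almost every $\theta$, problem $(P^\theta)$ has the following
properties.
\begin{description}
\item[(i)] Every integral of every regular family is generated by a
smooth symmetry of order $m_*$ near that family.
\item[(ii)] If $\partial_x\varphi_k$ is everywhere invertible for all
$k$, then the full family is defined, and each of its integrals is
generated by a global smooth symmetry of order $m_*$.
\end{description}
\end{theorem}

\begin{proof}
We use parametric transversality \cite[Ch.~3]{Hirsch}: if $0$ is a
regular value of a smooth map $G(\theta,y)$, defined on an open
subset of a product of Euclidean spaces, then $0$ is a regular value
of $G(\theta,\cdot)$ for almost every $\theta$.

Fix an interval $[i,j]$ with $m=m_*$ steps. Only the finitely many
parameters of these steps matter. Consider the triples
$(\theta,\alpha,\Pi)$ in which $\alpha=(x_i,u_i,\ldots,u_{j-1})$
gives an arc of $(P^\theta)$ along which every $\varphi_k^\theta$ is
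a submersion, and $\Pi$ is a $2\times(n+1)$ matrix of rank two. On
this open set define
\begin{equation*}
G(\theta,\alpha,\Pi)=\Pi R^\theta(\alpha)\in\R^{2\times mr}.
\end{equation*}
At a zero of $G$, all the matrices $\Pi_k=\Pi T_{j,k}$ have rank two,
by \eqref{eq:subm} and downward induction. Change each $D_k$ by an
arbitrary $\delta D_k$, and $e_k$ by $-\delta D_ku_k$. The states
$x_k$ and the matrices $A_k$ stay the same, while the block
$\Pi_{k+1}B_k$ of $G$ changes by $\Pi_{k+1}\delta D_k$, which is
arbitrary. So $0$ is a regular value of $G$.

For almost every $\theta$, the zero set of $G(\theta,\cdot,\cdot)$ is
therefore empty or a submanifold of dimension
\begin{equation*}
(n+mr)+2(n+1)-2mr=3n+2-mr\le3 .
\end{equation*}
Together with $(\alpha,\Pi)$ it contains the four-dimensional
manifold $\{(\alpha,g\Pi):g\in GL_2(\R)\}$. Hence it is empty. There
are countably many intervals. So, for almost every $\theta$, every
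$m_*$-arc along which the $\varphi_k^\theta$ are submersions has
corank at most one.

In a regular family $\pi_k^+$ is a diffeomorphism onto an open set,
and its first component is $\varphi_k^\theta(x,u)$. Thus
$\varphi_k^\theta$ is a submersion along the arcs of the family, and
(i) follows from Corollary~\ref{cor:all}.

In (ii), $\partial_x\varphi_k^\theta=\partial_x\varphi_k$, so
$\varphi_k^\theta$ is a submersion everywhere. The map
$(D_k,x,u,p)\mapsto p(B_k+D_k)$ is a submersion for $p\ne0$. Hence
Definition~\ref{def:family}(ii) holds on all of $\cS_k$ for almost
every $\theta$, and the full family is defined. By \eqref{eq:subm},
every arc of positive corank belongs to it. Now apply
Corollary~\ref{cor:all}.
\end{proof}

\begin{theorem}[Sharpness]
\label{th:sharp}
For all $n,r\ge1$ and $m_*\le N<\infty$ there is a polynomial
problem, with $\Omega=\R^r$, that has the following property. Every
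smooth problem sufficiently $C^2$-close to it on the unit ball has a
regular family of normal extremals with an integral that no symmetry
of order $m_*-1$ near the family generates.
\end{theorem}

\begin{proof}
Put $M=0$, $m=m_*-1$, $\ell=mr$ and $d=n-1$, so that $\ell\le3d+1$.
By Remark~\ref{rem:families} and Corollary~\ref{cor:all}, it suffices
to find, for all nearby problems, a normal extremal that satisfies
the twist condition and whose arc on $[0,m]$ has corank at least two.

\emph{The problem.} Write $x=(y,z)\in\R^d\times\R$, and let $y_{k+1}$
consist of the last $d$ entries of $(y_k,u_k)$. Then $y_0$ and the
controls are listed by one scalar sequence $w_0,w_1,\ldots$:
\begin{equation*}
y_k=(w_{kr},\ldots,w_{kr+d-1}),\qquad
u_k=(w_{kr+d},\ldots,w_{kr+d+r-1}).
\end{equation*}
Let $\mathcal I=\{i:d\le i<\ell\}$. To each $i\in\mathcal I$ assign
the variable
\begin{equation*}
\hat w_i=\begin{cases}
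w_{i-d}&\text{if } i<2d,\\
w_{i+d}&\text{if } i\ge\max\{2d,\ell-d\},\\
z&\text{otherwise.}
\end{cases}
\end{equation*}
Since $\ell\le3d+1$, the last case occurs at most once. The variables
$\hat w_i$ are thus distinct, and none of them is a $w_j$ with
$j\in\mathcal I$. Each product $w_i\hat w_i$ is a function of the
variables $(y_k,z_k,u_k)$ of some step $k<m$. Assign it to one such
step, and let $f_k$ be the sum of the products assigned to step $k$.
For a small $\varepsilon>0$ put
\begin{equation*}
z_{k+1}=z_k+f_k(y_k,z_k,u_k),\qquad
L_k=\sum_{i=kr}^{kr+r-1}
\Bigl(\tfrac12w_{i+d}^2+\varepsilon w_iw_{i+d}\Bigr).
\end{equation*}
The zero trajectory has the constant multipliers $\bar p=(-1,0,0)$
and $\bar q=(0,0,1)$, written as $(\psi^0,\psi^y,\psi^z)$.

\emph{The twist condition holds for $\bar p$.} The forms $f_k$ do not
enter the differentials in question, since $\psi^z=0$ and
$df_k(0)=0$. Write $v=(v_0,\ldots,v_{d+r-1})=(\delta y,\delta u)$.
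The $i$th component of the gradient of $L_k$ at $v$ is
\begin{equation*}
g_i=\mathbf 1_{i\ge d}\,(v_i+\varepsilon v_{i-d})
+\mathbf 1_{i<r}\,\varepsilon v_{i+d}.
\end{equation*}
A vector in the kernel of the differential of $(\pi_k^-,pB_k)$ has
$\delta z=\delta\psi^0=\delta\psi^z=0$, $v_i=0$ for $i<d$, $g_i=0$
for $i<r$, and $\delta\psi^y=(g_r,\ldots,g_{r+d-1})$. Reading the
equations $g_i=0$ in increasing order gives $v=0$, and then
$\delta\psi^y=0$. A vector in the kernel for $(\pi_k^+,pB_k)$ has
$\delta p=0$, $\delta z=0$, $v_i=0$ for $i\ge r$, and $g_i=0$ for
$i\ge d$. Reading these in decreasing order gives $v=0$. (When $d=0$,
both systems are $(1+2\varepsilon)v_i=0$.)

The maps $(\pi_k^\pm,pB_k)$ of a $C^2$-close problem are $C^1$-close
to the present ones. By the inverse function theorem, every solution
of its equations \eqref{eq:ext} on an interval $[0,j]$, $j\ge0$, that
is close enough to $(0,\bar p)$ extends to a normal extremal on $\TT$
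satisfying the twist condition. If $\ell\le d$, every $m$-arc has
corank at least $n+1-\ell\ge2$, and we are done.

\emph{Corank two persists when $\ell>d$.} The arcs $\alpha$ on
$[0,m]$ have coordinates $(z_0,w_0,\ldots,w_{\ell+d-1})$. The matrix
$R(\alpha)$ is the Jacobian of $(J,y_m,z_m)$ with respect to
$w_d,\ldots,w_{\ell+d-1}$, where $J=\sum_{k<m}L_k$,
\begin{equation*}
y_m=(w_\ell,\ldots,w_{\ell+d-1}),\qquad
z_m=z_0+\sum_{i\in\mathcal I}w_i\hat w_i+O(|\alpha|^3),
\end{equation*}
and $z$ is read as $z_0$ in the last sum. We claim that
$G(\alpha,p,q)=(pR(\alpha),qR(\alpha))$ is a submersion at its zero
$(0,\bar p,\bar q)$.

Varying the $\psi^y$-components of $p$ and $q$ changes the entries of
$G$ that belong to $w_\ell,\ldots,w_{\ell+d-1}$ arbitrarily, and
changes no others. For $(p,q)=(\bar p,\bar q)$, the remaining entries
are $-\partial J/\partial w_i$ and $\partial z_m/\partial w_i$ with
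$i\in\mathcal I$. Their differentials at $\alpha=0$ are
$-dw_i+O(\varepsilon)$ and $d\hat w_i$. These are independent once
$\varepsilon$ is fixed small enough, which proves the claim.

For a $C^2$-close problem the map $G$ is $C^1$-close, so it has a
zero $(\alpha,p,q)$ close to $(0,\bar p,\bar q)$. Then $p$ and $q$
are independent multipliers of $\alpha$, and $(\alpha,p)$ extends to
the required extremal.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Examples}

In this section $\TT=\Z$, $\Omega=\R^r$, and $\cF$ is the normal
family. Integrals of $\cF$ are written for $\psi^0=-1$, so that
``linear in $p$'' becomes ``affine in $\psi$''.

\begin{example}[Underactuated nonlinear systems]
Let $x_{k+1}=f(x_k)+Gu_k$ and $L=\frac12|u|^2+W(x)$, where $f$ is a
diffeomorphism of $\R^n$ and $G$ is a constant matrix. Equations
\eqref{eq:ext} read
\begin{equation*}
u_k=(\psi_{k+1}G)^{\top},\qquad \psi_k=\psi_{k+1}f'(x_k)-W'(x_k),
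\end{equation*}
so $\cF$ is regular. Let $(E,G)$ be a controllable pair, and let
$\nu$ be the least integer for which $[G\mid EG\mid\cdots\mid
E^{\nu-1}G]$ has rank $n$. If $f'$ is uniformly close enough to $E$,
no arc with $\nu$ or more steps has a nonzero abnormal multiplier.
Then, for any $W$, every integral is generated by a global smooth
symmetry of order $\nu$. If $f'=E$, or if $r=1$, the $\cF$-arcs with
fewer steps have corank at least two, and no smaller order suffices.
\end{example}

\begin{example}[An energy integral]
It is remarked in \cite{Torres} that energy integrals lie outside the
scope of the theorem proved there. Let $x_{k+1}=Ex_k+Gu_k$ and
$L=\frac12w^\top Sw$, where $w=(x,u)$ and $S$ is symmetric. The
central difference
\begin{equation*}
(X_k,U_k)=w_k+\tfrac s2(w_{k+1}-w_{k-1}),\qquad
\Phi_k=\tfrac s2\,w_{k-1}^\top Sw_k
\end{equation*}
is a global symmetry of order one. By Theorem~\ref{th:direct},
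\begin{equation*}
\tfrac12\psi^0\,w_{k-1}^\top Sw_k+\tfrac12\psi_k(x_{k+1}-x_{k-1})
\end{equation*}
is constant along all extremals. This is a discrete counterpart of
$\psi^0L+\psi\dot x$. For $x_{k+1}=x_k+u_k$ and $L=\frac12u^2$ it
equals $\frac12\psi^2$. By Remark~\ref{rem:old}, no transformation of
the form used in \cite{Torres} generates it.
\end{example}

\begin{example}[An abnormal obstruction]
\label{ex:abn}
Let
\begin{equation*}
y_{k+1}=u_k,\qquad z_{k+1}=z_k+\log(1+y_k^2),\qquad
L=\tfrac12(u^2-2yu-y^2).
\end{equation*}
The costate $\kappa=\psi^z$ is constant, and
\begin{equation*}
\psi^y_{k+1}=u_k-y_k,\qquad
\psi^y_k=u_k+y_k+\frac{2\kappa y_k}{1+y_k^2}.
\end{equation*}
So $\cF$ is regular, and $y$ obeys the McMillan recurrence
$y_{k+1}+y_{k-1}=-2\kappa y_k/(1+y_k^2)$. Its known link with lattice
soliton equations (cf.\ \cite{QRT}) suggests the modified Volterra
field $\xi_k=(1+y_k^2)(y_{k+1}-y_{k-1})$. Substitution shows that
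\begin{equation*}
\zeta_k=\bigl(y_k\xi_k-y_k^2-y_{k-1}y_{k+1}(1+y_k^2),\ \xi_k,\
2y_{k-1}y_k\bigr),\qquad \eta_k=\xi_{k+1}
\end{equation*}
solves \eqref{eq:lin}. This symmetry of order one generates the
McMillan integral
\begin{equation*}
y_{k-1}^2y_k^2+y_{k-1}^2+y_k^2+2\kappa y_{k-1}y_k,\qquad
y_{k-1}=y_k-\psi_k^y,
\end{equation*}
which is not affine in $\psi$. On the other hand, the zero trajectory
has the multipliers $(-1,0,\kappa)$ for all $\kappa$. By
Theorem~\ref{th:main}(i), the integral $\kappa^2$ is not generated by
a symmetry of any order.
\end{example}

\begin{example}[The rank hypothesis cannot be dropped]
Let $y_{k+1}=y_k+u_k$, $z_{k+1}=z_k$ and $L=\frac12u^2$. The family
$\cF$ is regular, and its extremals have $u_k=\psi^y$ constant and
$\psi^z$ an arbitrary constant. The integral $C=\psi^y\psi^z$
satisfies $(\mathrm L_1)$, but the $\cF$-arcs with two steps have
corank two, which is not minimal.

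Suppose a symmetry of order one generated $C$. Varying $\psi^z$ shows
that the $z$-component of $\zeta_k$ equals $u$ along each trajectory
with constant control $u$. By \eqref{eq:lin}, this component is
constant along every trajectory of the domain. But the domain
contains trajectories whose control switches once between two
distinct nearby values, a contradiction.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discrete Calculus of Variations}

We keep the conventions of the previous section. In the problems
below $\partial_u\varphi$ is injective, so the normal family is
defined for every smooth Lagrangian.

\subsection{The First-Order Problem}

Here $r=n$ and $\varphi_k(x,u)=u$. Every $1$-arc has corank one, and
its nonzero multipliers are normal. By Corollary~\ref{cor:all}, every
integral is generated by a global symmetry of order one.

In this case the result is essentially that of \cite{GrantHydon}, and
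the symmetry can be written down. Along any sequence $(x_k)$ put
$\psi_k^+=\partial_uL_{k-1}(x_{k-1},x_k)$ and
$\psi_k^-=-\partial_xL_k(x_k,x_{k+1})$, and define
\begin{gather*}
\xi_k=\int_0^1\partial_\psi C_k
\bigl(x_k,(1-\tau)\psi_k^-+\tau\psi_k^+\bigr)\,d\tau,\\
g_k=\psi_k^+\xi_k-C_k(x_k,\psi_k^+)=\psi_k^-\xi_k-C_k(x_k,\psi_k^-).
\end{gather*}
Since $C_{k+1}(x_{k+1},\psi_{k+1}^+)=C_k(x_k,\psi_k^-)$, we get
$g_{k+1}-g_k=\partial_xL_k\,\xi_k+\partial_uL_k\,\xi_{k+1}$. This is
\eqref{eq:lin} for $\zeta_k=(g_k,\xi_k)$ and $\eta_k=\xi_{k+1}$.

\subsection{Higher-Order Problems}

Consider $\sum_kL_k(y_k,\ldots,y_{k+\nu})$, where $y_k\in\R^r$ and
$L_k(y^0,\ldots,y^\nu)$ is smooth. This is problem $(P)$ with
$n=\nu r$, $x_k=(y_k,\ldots,y_{k+\nu-1})$ and $u_k=y_{k+\nu}$. The
costate splits accordingly into the discrete Ostrogradsky momenta
$\psi=(\psi^1,\ldots,\psi^\nu)$. Equations \eqref{eq:ext} become
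\begin{gather*}
\psi_k^1=-\frac{\partial L_k}{\partial y^0},\qquad
\psi_{k+1}^{\nu}=\frac{\partial L_k}{\partial y^\nu},\\
\psi_k^{j+1}=\psi_{k+1}^{j}-\frac{\partial L_k}{\partial y^j}
\qquad(1\le j<\nu).
\end{gather*}
We say that $L$ is a \emph{twist Lagrangian} if the maps
$y^\nu\mapsto\partial L_k/\partial y^0$ and
$y^0\mapsto\partial L_k/\partial y^\nu$ are diffeomorphisms of
$\R^r$, for all $k$ and all values of the other arguments. The
equations above show that the normal family is then regular.

By \eqref{eq:lin}, a generator has the form
$\zeta_k=(g_k,\xi_k,\ldots,\xi_{k+\nu-1})$, where $\xi_k$ is the
variation of $y_k$, and
\begin{equation}
\label{eq:ho}
g_{k+1}-g_k=\sum_{j=0}^{\nu}
\frac{\partial L_k}{\partial y^j}\,\xi_{k+j}.
\end{equation}

\begin{corollary}
Let $L$ be a twist Lagrangian, let $C$ be an integral, and let
$0\le m\le\nu$. The following are equivalent:
\begin{description}
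\item[(a)] $C$ is generated by a global symmetry with finite memory
and anticipation in which $\xi_k$ depends only on
$y_{k-m},\ldots,y_{k+m}$;
\item[(b)] every $C_k$ is jointly affine in the momenta
$\psi^1,\ldots,\psi^{\nu-m}$.
\end{description}
The implication from (b) to (a) holds for every smooth $L$, and gives
a smooth symmetry.
\end{corollary}

\begin{proof}
For an $\ell$-arc, the last $n$ rows of $R$ form the Jacobian of the
final state with respect to the controls. Its rank is
$r\min\{\ell,\nu\}$. So for $\ell\le\nu$ the matrix $R$ is injective
and a normal multiplier exists, while for $\ell\ge\nu$ there is no
nonzero abnormal multiplier. Every arc of positive corank is
therefore an $\cF$-arc of minimal corank.

The multipliers of an $m$-arc with $\psi^0=-1$ form an affine space
on which $\psi^1,\ldots,\psi^{\nu-m}$ are free and the other momenta
are fixed. Hence (b) implies $(\mathrm L_m)$. For a twist Lagrangian
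every $(x_t,\psi)$ is the endpoint of an $\cF$-arc with $m$ steps, so
$(\mathrm L_m)$ implies (b).

Assume (b). Theorem~\ref{th:main} gives a global smooth symmetry of
order $m$. As a component of $\zeta_k$, the function $\xi_k$ depends
only on $y_{k-m},\ldots,y_{k+m+\nu-1}$. As a component of
$\zeta_{k-\nu+1}$, it depends only on $y_{k-m-\nu+1},\ldots,y_{k+m}$.
The $y_j$ are independent variables, so (a) follows.

Assume (a), and let $a$ be the memory of the symmetry. Sum
\eqref{eq:ho} over the steps $k,\ldots,k+a-1$. This expresses $g_k$
through $g_{k+a}$ and through terms that involve only $y_j$ with
$j\ge k-m$. So the symmetry has memory $m$ and finite anticipation.
Theorem~\ref{th:main}(i) gives $(\mathrm L_m)$, and hence (b).
\end{proof}

For $m=\nu$ condition (b) is empty, so the stencil
$y_{k-\nu},\ldots,y_{k+\nu}$ of the Euler--Poisson equation serves
for all integrals. For a twist Lagrangian no smaller $m$ does,
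because $C_0$ can be prescribed freely. At the other end, $m=0$, the
point symmetries give exactly the integrals that are affine in all
the momenta.

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
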